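# Approximate value iteration for average cost models with smooth data, finite noise and restarts: a second order scheme and its optimality under the strong exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to solve, to accuracy $\varepsilon$, an average cost Markov decision process with $d$ state variables, $m$ continuous controls and finitely many discrete controls. The costs and dynamics are smooth, the noise takes finitely many values, and the system restarts with probability $1-\alpha$ at each step. Let $\Lambda$ be the Lipschitz constant of the dynamics in the state. Put $\tau=2$ if $\alpha\Lambda^2\le1$, and $\tau=\log(1/\alpha)/\log\Lambda$ otherwise.

We place an averager between a sup-convolution and an inf-convolution. Value iteration with the resulting operator converges, and it solves the problem in time $\varepsilon^{-(d+m)/\tau}$, up to logarithmic factors. This needs only $C^2$ data. Neither convexity nor differentiability of the value function is assumed.

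For $\Lambda\ge1$ we then prove, assuming the randomized strong exponential time hypothesis, that no smaller exponent works for all fixed numbers of discrete controls and noise values. The lower bound applies to every algorithm and holds for polynomial data in a fixed ball of analytic functions. Under that hypothesis, smoothness beyond two derivatives therefore does not change the complexity exponent of these models.

*Keywords:* Markov decision processes, average cost criterion, approximate value iteration, averagers, semiconcave functions, computational complexity

*Classification:* 90C40, 90C39, 68Q17, 65Y20

## 1. INTRODUCTION

Approximate value iteration (AVI) seeks a solution of the average cost optimality equation

$$\rho^*+h^*=Th^* \tag{1}$$

by alternating the dynamic programming operator $T$ with an approximation operator $L$. Vega-Amaya and López-Borbón [22] analyzed this procedure when $L$ is an *averager* in the sense of Gordon [12]. Their key observation is that an averager is a transition probability. Thus $LT$ is the exact operator of a perturbed model, which inherits the ergodicity of the original one. From this they obtain convergence, error bounds and performance bounds.

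This leaves open whether averagers are a good way to solve the problem. The costs and dynamics of many models are given by short analytic formulas, and splines or Chebyshev polynomials are often used in the hope of exploiting this [17]. However, $h^*$ has kinks where the optimal action jumps. An averager on fixed nodes then has only first order accuracy, however smooth the data are (Remark 4.3). Two problems arise.

**Q₁** Is there an approximation operator that keeps the convergence guarantee of averagers, costs about as much per node, and has higher order in the presence of kinks?

**Q₂** How much can an arbitrary algorithm gain from the smoothness of the data?

We answer both for systems $x_{t+1}=F_{w_t}(x_t,a_t)$ with finitely many noise values and with restarts. The answer to $\mathbf Q_2$ is conditional on a complexity hypothesis. These models satisfy the ergodicity condition of [22] and are equivalent to discounted models. Their transition laws are atomic, so the total variation bounds of [22] need not tend to zero.

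The answer to $\mathbf Q_1$ is yes. Our operator has second order accuracy on Lipschitz semiconcave functions. For $C^2$ data it leads to an algorithm with running time

$$\varepsilon^{-(d+m)/\tau}\,(\log 1/\varepsilon)^{O(1)}, \tag{2}$$

with $\tau$ as in the abstract (Theorems 5.1 and 5.2). For nonexpansive dynamics, this is the square root of the number of state-action pairs used by a first order scheme.

As for $\mathbf Q_2$, suppose that the randomized strong exponential time hypothesis (SETH) holds and that $\Lambda\ge1$. Then the exponent in (2) cannot be lowered uniformly in the numbers of discrete controls and noise values, even for analytic data (Theorem 5.3). The hard models are written out in $(\log1/\varepsilon)^{O(1)}$ bits, so the algorithm has complete information about them. Each continuous control contributes as much to the exponent as a state variable, even when the state is one-dimensional.

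We now compare with earlier work. Chow and Tsitsiklis [6, 7] determined the complexity in $\varepsilon$ for Lipschitz transition densities, by counting evaluations of the data. For Lipschitz models with simulator access, see Belomestny [4]. If the transition operator itself regularizes, higher smoothness does reduce the sample complexity [19]. For nonconvex stochastic models without densities, the general discretization bounds known to us are at best of first order [9, 20]. Santos and Vigo-Aguiar [21] obtain second order under concavity and interiority conditions that make the value function smooth.

The ingredients of our operator are classical. Sup- and inf-convolutions were used for regularization by Lasry and Lions [18]. The count $\varepsilon^{-d/2}$ goes back to the polytope approximations of Dudley [8] and Bronshteyn and Ivanov [5]. Arya, da Fonseca and Mount [3] gave data structures of that size with fast queries. In deterministic control, envelopes of paraboloids underlie the max-plus methods [10, 2]. Gaubert, McEneaney and Qu [11] bound from below the number of basis functions that those methods need.

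Our lower bound concerns all algorithms. Its closest precedent is the SETH lower bound of Abboud, Bringmann, Hermelin and Shabtay [1] for Subset Sum, and we likewise encode satisfiability by sums of integers. Two further difficulties appear here. An assignment held partly in the control must be checked through a state too small to store it. The check must also be carried out by analytic maps of bounded norm with boundedly many discrete controls.

Section 2 describes the models and the computational problem. Section 3 gives the regularity of the value iterates, and Section 4 introduces the approximation operator. Section 5 states the main results, and Section 6 treats linear systems. The proofs are collected in Section 7, Appendix.

## 2. THE AVERAGE COST CRITERION AND THE COMPUTATIONAL PROBLEM

Fix integers $d\ge1$ and $m\ge0$, and rational numbers $\alpha\in(0,1)$, $\Lambda>0$ and $K\ge2$. Put $D=d+m$. The state and action spaces are

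$$\mathbf X=[-1,1]^d,\qquad \mathbf A=\{1,\dots,A\}\times[-1,1]^m .$$

In an action $a=(i,u)$, we call $i$ the *label*. A model consists of a restart state $z$, a cost $C(x,a)$, maps $F_w:\mathbf X\times\mathbf A\to\mathbf X$ and probabilities $p_w(x,a)$, for $w=1,\dots,W$. Its transition law is

$$Q(\cdot|x,a)=(1-\alpha)\delta_z+\alpha\sum_{w=1}^Wp_w(x,a)\,\delta_{F_w(x,a)} .$$

We write $|\cdot|$ for the Euclidean norm and $\|v\|_{sp}=\sup v-\inf v$. The $C^2$ norm is the largest supremum norm of a partial derivative of order at most two.

**Assumption 2.1.**

(a) For each label, as functions of $(x,u)$, the cost and the components of every $F_w$ have $C^2$ norm at most $K$. Also, $\sum_w\|p_w\|_{C^2}\le K$.

(b) $|F_w(x,a)-F_w(x',a)|\le\Lambda|x-x'|$ for all $w,x,x',a$.

Put $\tau=2$ if $\alpha\Lambda^2\le1$, and $\tau=\log(1/\alpha)/\log\Lambda$ otherwise. Then $0<\tau\le2$ and

$$G:=\max\{1,\alpha\Lambda^2\}=\alpha^{1-2/\tau}. \tag{3}$$

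Let $Tv(x)=\min_a[C(x,a)+\int v\,dQ(\cdot|x,a)]$. For a stationary policy $f$, let $T_f$ be the same operator with $a=f(x)$, and let $J(f)$ be the average cost.

**Remark 2.2.** We use the following standard facts; see [13]. The operator $T$ contracts $\|\cdot\|_{sp}$ with modulus $\alpha$. Let $h^*$ be the bounded solution of the discounted equation

$$h^*(x)=\min_a q^*(x,a),\qquad q^*(x,a):=C(x,a)+\alpha\sum_wp_w(x,a)h^*(F_w(x,a)). \tag{4}$$

Then $h^*$ is continuous and $\|h^*\|_\infty\le K/(1-\alpha)$. It solves (1), and

$$\rho^*=(1-\alpha)h^*(z),\qquad J(f)\ge(1-\alpha)\,q^*(z,f(z)). \tag{5}$$

If $v$ is continuous and $T_fv\le Tv+e$, comparison with (1) gives

$$|Tv(z)-v(z)-\rho^*|\le\|v-h^*\|_{sp},\qquad J(f)-\rho^*\le e+\|v-h^*\|_{sp}. \tag{6}$$

We consider two tasks.

- **Value task.** Compute a number within $\varepsilon$ of $\rho^*$.
- **Action task.** Compute $f(z)$ for some stationary policy with $J(f)\le\rho^*+\varepsilon$.

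Time is counted on a random access machine with words of $O(\log1/\varepsilon)$ bits. The model is available through an oracle that evaluates the data, to word precision, at a given point. A randomized algorithm must succeed with probability at least $2/3$.

For a polynomial $P=\sum_\nu P_\nu y^\nu$, put $\|P\|_*=\sum_\nu|P_\nu|2^{|\nu|}$. This norm is submultiplicative and bounds $P$ on the complex polydisc of radius 2. Hence $|\partial^\nu P|\le\nu!\,\|P\|_*$ on the unit cube.

**Definition 2.3.** A model is *$K_0$-polynomial* if it satisfies Assumption 2.1(b), $p_w\equiv1/W$, and, for each label, $C$ and the components of the $F_w$ are rational polynomials with $\|\cdot\|_*\le K_0$.

Such a model satisfies Assumption 2.1 if $K\ge2K_0$. Our lower bounds for these models allow the algorithm to read all the coefficients.

Let $\sigma_k$ be the infimum of the numbers $\sigma$ such that a randomized algorithm decides $k$-SAT on $n$ variables in time $O(2^{\sigma n})$. Put $\sigma_\infty=\sup_k\sigma_k\le1$. In their randomized forms, the exponential time hypothesis (ETH) states that $\sigma_3>0$, and SETH states that $\sigma_\infty=1$ [14, 15].

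## 3. REGULARITY OF THE VALUE ITERATES

Minimization destroys differentiability but preserves one-sided second order bounds.

**Definition 3.1.** A function $v$ on $\mathbf X$ is *$(\ell,\kappa)$-regular* if for each $x$ there is a vector $g$ with $|g|\le\ell$ and

$$v(x')\le v(x)+g\cdot(x'-x)+\tfrac\kappa2|x'-x|^2\qquad\forall x'\in\mathbf X .$$

We say *$\kappa$-regular* when $\ell=\kappa$.

If $v$ is $\kappa$-regular, then $v-\frac\kappa2|\cdot|^2$ is concave and $v$ is $O(\kappa)$-Lipschitz.

**Lemma 3.2.** Under Assumption 2.1, the iterate $J_n:=T^n0$ is $\kappa_n$-regular, where

$$\kappa_n=c_1(n+1)^2G^n$$

and $c_1\ge1$ depends only on $d,m,\alpha,\Lambda,K$. Moreover, $\|J_n-h^*\|_{sp}\le2K\alpha^n/(1-\alpha)$.

## 4. CONJUGATED AVERAGERS AND THE PERTURBED MODEL

Let $\mathbf Y=[-2,2]^d$. Let $L$ be multilinear interpolation on a uniform grid of mesh $\Delta$ in $\mathbf Y$. This is an averager. Its transition probability $L(\cdot|y)$ has mean $y$ and total variance at most $d\Delta^2/4$.

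**Definition 4.1.** For $\kappa>0$, put

$$R_+v(y)=\sup_{x\in\mathbf X}\,[v(x)-\kappa|x-y|^2],\qquad R_-V(x)=\inf_{y\in\mathbf Y}\,[V(y)+\kappa|x-y|^2].$$

The *conjugated averager* is $\mathcal L=R_-LR_+$.

The function $\mathcal Lv$ is determined by one number per node. As in [22], the approximation step is a perturbation of the model, but the perturbed model is now a zero-sum game. The controller shifts the state at a quadratic price. Chance then rounds it according to $L$. Finally, an opponent shifts it and pays a quadratic price.

**Lemma 4.2.** The operator $\mathcal L$ is monotone and commutes with the addition of constants. Hence it is nonexpansive for $\|\cdot\|_\infty$ and $\|\cdot\|_{sp}$. If $v$ is $\kappa$-regular and $V=R_+v$, then:

(a) $R_-V=v$;

(b) $V+\kappa|\cdot|^2$ is convex and $V-\kappa|\cdot|^2$ is concave;

(c) $\|\mathcal Lv-v\|_\infty\le\|LV-V\|_\infty\le\kappa d\Delta^2/4$.

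**Remark 4.3.** No averager on fixed nodes has this accuracy. Suppose that $L_0(\cdot|x)$ is always supported on a given set of $N$ nodes in $\mathbf X$. Choose $z$ at distance at least $cN^{-1/d}$ from all of them. Take $F\equiv z$ and $2d$ labels with costs $\pm(x_j-z_j)$. The data are affine and $\rho^*=0$. Yet the model with operator $L_0T$ has optimal average cost

$$-\int|y-z|_\infty\,L_0(dy|z)\le-c'N^{-1/d}.$$

## 5. CONVERGENCE, PERFORMANCE BOUNDS AND OPTIMALITY

In the first two theorems, $c$ depends only on $d,m,\alpha,\Lambda,K$.

**Theorem 5.1.** Suppose that Assumption 2.1 holds. Let $\widetilde h_0=0$ and

$$\widetilde h_{n+1}=\mathcal LT\widetilde h_n-\mathcal LT\widetilde h_n(z).$$

Put $\delta=\|\mathcal Lh^*-h^*\|_\infty$. Then:

(a) the pairs $(\mathcal LT\widetilde h_n(z),\widetilde h_n)$ converge at rate $\alpha^n$ to a solution $(\widetilde\rho,\widetilde h)$ of $\widetilde\rho+\widetilde h=\mathcal LT\widetilde h$;

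(b) $|\widetilde\rho-\rho^*|\le\delta$ and $\|\widetilde h-h^*\|_{sp}\le2\delta/(1-\alpha)$;

(c) every $\widetilde h_n$-greedy policy $f$ satisfies

$$J(f)-\rho^*\le\frac{2\delta+\|\widetilde h_{n+1}-\widetilde h_n\|_{sp}}{1-\alpha};$$

(d) if $\Delta\le1/2$ and $\kappa=\kappa_j$, where $j$ is the least integer with $\alpha^j\le\Delta^\tau$, then $\delta\le c\,\Delta^\tau\log^2(1/\Delta)$.

Computing $R_+$ and $R_-$ by exhaustive search would cancel the gain. The next result shows that both can be computed at polylogarithmic cost per evaluation.

**Theorem 5.2.** Under Assumption 2.1, for $0<\varepsilon<1/4$, a deterministic algorithm solves both tasks in time

$$c\,AW\,\varepsilon^{-(d+m)/\tau}\log^c(1/\varepsilon).$$

It produces a table of size at most $c\,\varepsilon^{-d/\tau}\log^c(1/\varepsilon)$. From this table, an $\varepsilon$-optimal stationary policy can be evaluated at any state in time $c\,AW\varepsilon^{-m/\tau}\log^c(1/\varepsilon)$.

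Our main result is the converse.

**Theorem 5.3.** Let $\Lambda\ge1$. There is a constant $K_0=K_0(\Lambda)$ with the following property. Let $\chi\ge0$. Suppose that, for each pair $(A,W)$, some randomized algorithm solves one of the two tasks for all $K_0$-polynomial models with $A$ labels and $W$ noise values. Suppose that its time is $\varepsilon^{-\chi}$ times a polynomial in $\log(1/\varepsilon)$ and the length of the model's description. Then

$$\chi\ge\sigma_\infty\,\frac{d+m}{\tau}.$$

For a class $\mathcal M$ of models, let $\chi(\mathcal M)$ be the infimum of the numbers $\chi$ such that, for each $(A,W)$, the value task on $\mathcal M$ can be solved in time $O(\varepsilon^{-\chi})$.

**Corollary 5.4.** Let $\Lambda\ge1$ and $K\ge2K_0$. Let $\mathcal M$ be any class of models that satisfy Assumption 2.1 and include all the $K_0$-polynomial ones. Then

$$\sigma_\infty\frac{d+m}\tau\le\chi(\mathcal M)\le\frac{d+m}\tau .$$

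Under SETH, therefore, $\chi(\mathcal M)=(d+m)/\tau$. Under ETH, this holds up to a universal constant factor. The same statements hold for the action task.

**Remark 5.5.** The lower bound is a worst-case statement, and its strength depends on the unknown constant $\sigma_\infty$. The numbers $A$ and $W$ in the hard models do not depend on $\varepsilon$, but they grow as the exponent approaches its limit. Some such growth is necessary. For $m=0$, expanding the whole decision tree has exponent $\log(AW)/\log(1/\alpha)$, whatever the value of $d$. We do not determine the exponent for each individual pair $(A,W)$.

## 6. AN EXAMPLE FROM LINEAR SYSTEMS

The polynomials in Theorem 5.3 have degree of order $\log(1/\varepsilon)$. High degree can be avoided if the number of labels is allowed to grow logarithmically. Consider switched linear systems

$$x_{t+1}=\Phi_{i_t,w_t}x_t+\Psi_{i_t,w_t}u_t+b_{i_t,w_t}$$

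on $\mathbf X$, with restarts, where each $\Phi_{i,w}$ has operator norm at most $\Lambda\le1$. Theorem 5.2 gives the exponent $(d+m)/2$.

**Theorem 6.1.** Let $0<\Lambda\le1$ and $\chi\ge0$. Suppose that, for each $R$ and $W$, some randomized algorithm solves one of the two tasks for all $4$-polynomial models with affine dynamics, $W$ noise values and costs of degree at most $R$. Suppose that its time is $\varepsilon^{-\chi}$ times a polynomial in $\log(1/\varepsilon)$ and the length of the description. Then

$$\chi\ge\sigma_\infty\frac{d+m}2 .$$

The hard models have $O(\log1/\varepsilon)$ labels.

Thus, under SETH, even strong contraction does not lower the exponent for this class.

## 7. APPENDIX

**Proof of Lemma 3.2.** The last assertion follows from Remark 2.2. In particular, $\|J_n\|_{sp}\le4K/(1-\alpha)$.

Let $v$ be $(\ell,\kappa)$-regular and satisfy this span bound. After subtracting a constant, we may assume that $|v|\le4K/(1-\alpha)$. Fix $x$ and an action attaining $Tv(x)$, and omit that action from the notation. Let $g_w$ be the vector of Definition 3.1 at $F_w(x)$. Since $p_w\ge0$ and $\sum_wp_w=1$,

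$$Tv(x')\le\phi(x')+\tfrac12\alpha\Lambda^2\kappa|x'-x|^2,$$

where

$$\phi(x')=C(x')+(1-\alpha)v(z)+\alpha\sum_wp_w(x')\big[v(F_w(x))+g_w\cdot(F_w(x')-F_w(x))\big].$$

We have $\phi(x)=Tv(x)$ and $|\nabla\phi(x)|\le c+\alpha\Lambda\ell$. The Hessian of $\phi$ has norm at most $c(1+\ell)$. Hence $Tv$ is regular with constants

$$\ell'=c+\alpha\Lambda\ell,\qquad\kappa'=c(1+\ell)+\alpha\Lambda^2\kappa .$$

Both $\alpha\Lambda$ and $\alpha\Lambda^2$ are at most $G$. Starting from $(0,0)$, induction gives the constants $O(nG^n)$ and $O(n^2G^n)$ for $J_n$. □

**Proof of Lemma 4.2.** Each of $R_+$, $L$ and $R_-$ is monotone and commutes with the addition of constants.

(a) The inequality $R_-V\ge v$ is immediate. Given $x$, take $g$ from Definition 3.1 and put $y=x-g/(2\kappa)\in\mathbf Y$. For all $x'$,

$$v(x')-\kappa|x'-y|^2\le v(x)-\kappa|x-y|^2-\tfrac\kappa2|x'-x|^2 .$$

Thus $V(y)+\kappa|x-y|^2=v(x)$.

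(b) The function $V+\kappa|\cdot|^2$ is a supremum of affine functions. Also,

$$v(x)-\kappa|x-y|^2-\kappa|y|^2=\big(v(x)-\tfrac\kappa2|x|^2\big)-\tfrac\kappa2|x-2y|^2$$

is jointly concave in $(x,y)$. Its supremum over $x\in\mathbf X$ is therefore concave in $y$.

(c) Apply Jensen's inequality for $L(\cdot|y)$ to the two functions in (b). This bounds $|LV-V|$ by $\kappa$ times the total variance. Then use (a) and the nonexpansiveness of $R_-$. □

**Proof of Theorem 5.1.** The operator $\widetilde T=\mathcal LT$ preserves continuity and contracts the span with modulus $\alpha$. Banach's theorem gives (a).

Since $|\widetilde Th^*-\rho^*-h^*|\le\delta$, monotonicity gives $|\widetilde T^nh^*-n\rho^*-h^*|\le n\delta$. Divide by $n$ and let $n\to\infty$ to obtain $|\widetilde\rho-\rho^*|\le\delta$. Moreover,

$$\|\widetilde h-h^*\|_{sp}\le\alpha\|\widetilde h-h^*\|_{sp}+2\delta .$$

This proves (b). Part (c) follows from (6), (b) and the bound $\|\widetilde h_n-\widetilde h\|_{sp}\le\|\widetilde h_{n+1}-\widetilde h_n\|_{sp}/(1-\alpha)$.

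Finally, Lemmas 3.2 and 4.2 give $\delta\le c\alpha^j+c\kappa_j\Delta^2$. By (3), $\kappa_j\le c\,\Delta^{\tau-2}\log^2(1/\Delta)$. This proves (d). □

The implementation needs a convex minimization routine that hardly amplifies the errors of its oracle. Amplification by a constant factor at every iteration would change the exponent.

**Lemma 7.1.** Let $\phi$ be convex and $\ell$-Lipschitz on $\mathbf X$ or $\mathbf Y$. Suppose that its values are available with arbitrary errors of size at most $e$. Let $n\ge1$ and $\eta>0$. Then $O\big((n\log(2+\ell/\eta))^d\big)$ evaluations give $\min\phi$ with error at most $(1+1/n)^d(e+d\eta)$.

**Proof of Lemma 7.1.** First let $d=1$. Let $N$ be the least power of two with $N\ge8n+4$. On the current interval $I$, evaluate $\phi$ at $N+1$ equally spaced points. Let $b$ have the least observed value. Replace $I$ by a subinterval of half its length that contains $I\cap[b-|I|/4,b+|I|/4]$. Stop after evaluating an interval with $\ell|I|\le\eta$. Output the least value ever observed.

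The output is at least $\min\phi-e$. Fix a minimizer $x^*$. If $x^*$ is never discarded, the output is at most $\min\phi+e+\eta$.

Otherwise, $|b-x^*|>|I|/4$ at the step that discards $x^*$. Some grid point $y$ between $x^*$ and $b$ has $|y-x^*|\le|I|/N$. By convexity and the choice of $b$,

$$\phi(y)-\phi(x^*)\le\tfrac4N\big(\phi(b)-\phi(x^*)\big)\le\tfrac4N\big(\phi(y)-\phi(x^*)+2e\big).$$

Hence $\phi(y)-\phi(x^*)\le8e/(N-4)\le e/n$. In both cases the error is at most $(1+1/n)e+\eta$.

For general $d$, nest this procedure over the coordinates. Partial minimization over an interval preserves convexity and the Lipschitz constant. □

**Proof of Theorem 5.2.** Let $n\ge1$ be least with $2K\alpha^n/(1-\alpha)\le\varepsilon/4$. Put $\kappa=\kappa_n$ and $\eta=\kappa\Delta^2$, where $\Delta$ is chosen below. All of $J_0,\dots,J_n$ are $\kappa$-regular. All the exact functions evaluated below are $O(\kappa)$-Lipschitz, so $O(\log1/\varepsilon)$ bits keep the effect of each rounding below $\eta$.

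For $t=0,\dots,n$, we tabulate $V_t=R_+J_t$ at the nodes. Let $E_t$ be the largest error in the table. The function $V_0$ is explicit, so $E_0\le\eta$. Given table $t$, proceed as follows.

*Evaluation of $J_t(x)$.* By Lemma 4.2, $J_t(x)$ is the minimum of the convex function $y\mapsto V_t(y)+\kappa|x-y|^2$. Interpolation in the table evaluates this function with error at most $E_t+c\eta$. Lemma 7.1 then gives $J_t(x)$ with error at most $(1+1/n)^d(E_t+c\eta)$.

*Evaluation of $J_{t+1}(x)$.* Minimize $C(x,a)+\int J_t\,dQ(\cdot|x,a)$ over all labels and over a grid of mesh $\Delta$ in $u$. The computation in the proof of Lemma 3.2, applied to $u$, shows that the exact objective is $c\kappa$-regular in $u$. Average its upper paraboloid at a minimizer $u^*$ with the multilinear interpolation weights of $u^*$. The linear term vanishes, so some grid point is within $c\kappa\Delta^2$ of optimal. This step therefore adds at most $c\eta$ to the error.

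*Table $t+1$, for $t<n$.* At each node $y$, apply Lemma 7.1 to the convex function $x\mapsto\kappa|x-y|^2-J_{t+1}(x)$.

Altogether,

$$E_{t+1}\le(1+1/n)^{2d}(E_t+c\eta).$$

Thus all errors are at most $c'n\eta$. Take for $\Delta$ the largest power of $1/2$ with $c'n\kappa\Delta^2\le\varepsilon/16$. By (3),

$$\Delta^{-1}\le c\,n^{3/2}\varepsilon^{-1/\tau}.$$

There are $O(\Delta^{-d})$ nodes. Each requires $AW\Delta^{-m}\log^{O(1)}(1/\varepsilon)$ operations, which gives the time bound.

Output the computed value of $J_{n+1}(z)-J_n(z)$. To define $f(x)$, round $x$ to word precision and return the best action found in evaluating $J_{n+1}$ there. Then $f$ is measurable and $T_fJ_n\le TJ_n+\varepsilon/2$. Both accuracy claims follow from (6). □

We turn to the lower bound. The first step stores a truth assignment in $D$ real numbers, in such a way that boundedly many scalar tests suffice to check it.

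**Lemma 7.2.** Fix integers $k,k'$ and a number $\gamma>0$. There are constants $W$ and $c$ with the following property. Take a $k$-CNF formula with $n$ variables, $n$ large, in which no clause is empty and each variable occurs at most $k'$ times. In polynomial time one can compute:

- integers $1\le M\le c2^{n/D}$ and $1\le H\le2^{\gamma n}$;
- vectors $\lambda_1,\dots,\lambda_W\in\{0,\dots,H\}^D$;
- sets $\Sigma_1,\dots,\Sigma_W\subset\mathbb Z$, each presented as a Minkowski sum of at most $cn$ sets, where each summand has at most $2^k$ elements, all of absolute value at most $cMH$.

These objects satisfy:

(a) if the formula is satisfiable, some $X\in\{0,\dots,M-1\}^D$ has $\lambda_w\cdot X\in\Sigma_w$ for all $w$;

(b) otherwise, for every $X\in\mathbb R^D$ there is a $w$ with $\operatorname{dist}(\lambda_w\cdot X,\Sigma_w)\ge1/(2DH)$.

**Proof of Lemma 7.2.** Choose $B$ with $k/(DB)<\gamma/2$. Add dummy variables and divide the variables into $DB$ blocks of size $s=\lceil n/(DB)\rceil$. Assign $B$ blocks to each coordinate $j\le D$, and let $j(i)$ be the coordinate of block $i$.

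The integers $q_i=1+i\,(DB)!\,2^s$, for $1\le i\le DB$, are pairwise coprime. Indeed, a prime dividing two of them cannot divide $(DB)!\,2^s$. It must then divide the difference of the indices, and hence $(DB)!$, which is a contradiction. Put

$$M=\max_j\prod_{j(i)=j}q_i,\qquad H=(\max_iq_i)^k .$$

These have the required sizes.

A vector $X\in\mathbb Z^D$ encodes the assignment in which block $i$ consists of the last $s$ binary digits of $X_{j(i)}\bmod q_i$. By the Chinese remainder theorem, every assignment is encoded by some $X\in\{0,\dots,M-1\}^D$ for which all these residues are less than $2^s$.

Color the clauses greedily with $kk'$ colors, so that clauses of one color share no variable. Subdivide each color class according to the set $I$ of blocks that a clause meets. This gives boundedly many groups, each with $|I|\le k$.

Fix a group and let $q=\prod_{i\in I}q_i$. For $i\in I$, let $\pi_i\in[0,q)$ be congruent to $1$ modulo $q_i$ and to $0$ modulo the other moduli indexed by $I$. Let the $j$th entry of $\lambda$ be the residue modulo $q$ of $\sum_{i\in I,\,j(i)=j}\pi_i$. Then

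$$\lambda\cdot X\equiv X_{j(i)}\pmod{q_i},\qquad i\in I,\ X\in\mathbb Z^D. \tag{7}$$

Let $2^b$ be the least power of two above $(k+D)M$. Let $\Sigma$ consist of the numbers

$$\sum_{i\in I}\pi_iZ_i+qZ_0,$$

where $-2^b\le Z_0<2^b$, $0\le Z_i<2^s$, and the digits of the $Z_i$ satisfy every clause of the group.

The clauses of the group are disjoint, so $\Sigma$ has the required form. There is one summand for each clause, listing its satisfying assignments. There is one two-element summand for each remaining digit of the $Z_i$. For $Z_0$, use $\{0,q2^l\}$ for $0\le l<b$, together with $\{0,-q2^b\}$.

Take one test $(\lambda,\Sigma)$ for each group. Add $D$ tests in which $\lambda$ is a coordinate vector and $\Sigma=\{-2^b,\dots,2^b-1\}$. Repeat tests, if necessary, to make their number a constant $W$.

For (a), encode a satisfying assignment and let the $Z_i$ be its residues. By (7), $\lambda\cdot X-\sum\pi_iZ_i$ is a multiple of $q$. The quotient lies in $[-k2^s,DM]$, so it is an admissible $Z_0$.

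For (b), suppose that all the distances are less than $1/(2DH)$. The coordinate tests give $X'\in\mathbb Z^D$ with $|X-X'|_\infty<1/(2DH)$. Each integer $\lambda_w\cdot X'$ is then at distance less than $1$ from $\Sigma_w$, so it belongs to $\Sigma_w$. Reduction modulo $q_i$ and (7) show that the corresponding $Z_i$ is $X'_{j(i)}\bmod q_i$. Hence $X'$ encodes a satisfying assignment. □

**Proof of Theorem 5.3.** Fix $k$ and a small rational $\gamma>0$. We use the sparsification lemma [15, Corollary 1]. It states that a $k$-CNF formula on $n$ variables can be written, in time $2^{\gamma n}n^{O(1)}$, as a disjunction of at most $2^{\gamma n}$ $k$-CNF formulas with at most $c(k,\gamma)n$ clauses each.

In each of these, at most $\gamma n$ variables occur more than $k':=\lceil k\,c(k,\gamma)/\gamma\rceil$ times. Try all their values, and discard the formulas that contain an empty clause. There remain at most $2^{2\gamma n}$ formulas to which Lemma 7.2 applies.

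For each one we build a model. The controller first writes $d$ coordinates of $X$ into the state, and then supplies the other $m$ through $u$. The noise selects a test $w$, and the state retains only $\lambda_w\cdot X$. The controller tries to cancel this number with an element of $\Sigma_w$ and pays for the remainder.

Below, constants do not depend on $n$ or on the formula, and $n$ is sufficiently large. By (4) and (5), we may work with the discounted problem without restarts. All costs will be nonnegative. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$.

*Step 1. Parameters.* Put

$$\varrho=2^{-\lceil\gamma n\rceil},\qquad\eta=2^{-n/D-7\gamma n}.$$

Let $\varepsilon$ be a power of two in $[\varrho^4\eta^\tau/4,\ \varrho^4\eta^\tau]$. Then

$$\tau n/D\le\log_2(1/\varepsilon)\le(\tau/D+19\gamma)n. \tag{8}$$

Fix an even integer $R$ with $\gamma R\tau/4>\tau/D+20\gamma$, and put $\zeta=\varrho^{R/2}$.

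Let $\Sigma_0=\{0,\dots,2^{\lceil\log_2M\rceil}-1\}^d$. It is a sum of $O(n)$ two-element sets. In each of $\Sigma_0,\dots,\Sigma_W$, merge the summands $g$ at a time and pad with zero summands. Each set becomes a sum of $r=\lceil cn/g\rceil$ lists of $A_0=2^{kg}$ entries, with repetitions allowed. Put

$$S=(W+1)(r+1),\qquad\beta=1-1/S .$$

Choose the constant $g$ so large that

$$2^{9SR^2}\le\varrho^{-1/4},\qquad\alpha^S\ge\varrho,\qquad\beta^S\ge\varrho . \tag{9}$$

Define *counter positions* $s_t=\frac12(1-1/S)^t$ for $0\le t<S$, and $s_S=0$. The nonzero positions lie in $[1/8,1/2]$, and

$$|s_t-s_{t'}|\ge|t-t'|/(8S).$$

For $w=0,\dots,W$, put $t_w=w(r+1)$. Set $z=s_0\mathbf e$ and

$$\eta_0=\frac{\varrho^2}{MH},\qquad\eta_1=\frac{\beta^{r+1}\eta_0}{8DH}.$$

A state is *at counter $t$* if $|x-s_t\mathbf e|\le\varrho$.

*Step 2. The intended moves.* There are $A_0+W+3$ labels, each declared *legal* at certain counters.

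- **Add $j$**, for $j\le A_0$, is legal at $t=t_w+i$ with $0\le w\le W$ and $0\le i<r$. Let $v$ be the $j$th entry of list $i+1$ of $\Sigma_w$. The intended move is
$$x\mapsto s_{t+1}\mathbf e+\beta(x-s_t\mathbf e)+v_{t,j}, \tag{10}$$
where $v_{t,j}=\beta^{i+1}\eta_0v$ if $w=0$, and $v_{t,j}=-\beta^{i+1}\eta_1v\,\mathbf e$ otherwise.

- **Project** is legal at $t=r$. It is the only label that uses the control $u$ or the noise:
$$F_w(x,u)=\Big[s_{t_w}+\eta_1\,\lambda_w\cdot\Big(\frac{x-s_r\mathbf e}{\beta^r\eta_0},\,Mu\Big)\Big]\mathbf e,\qquad 1\le w\le W.$$

- **Exit $w$**, for $1\le w\le W$, is legal at $t=t_w+r$. It maps $x$ to $\frac\beta2(x-s_t\mathbf e)$.

- **Test** is legal at $t=S$. It maps $x$ to $\varphi(x_1)\mathbf e$, where $\varphi(y)=\Lambda\int_0^y(1-v^2)^\nu\,dv$. The integer $\nu=\nu(\Lambda)$ is chosen so that $\varphi(1)\le1$.

- **Quit** is legal at $t=0$. It maps every state to $0$.

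The last four kinds of maps send $\mathbf X$ into itself and are $\Lambda$-Lipschitz in $x$. Their norms $\|\cdot\|_*$ are bounded in terms of $\Lambda$. For Project, note that each coefficient of $x$ is at most $\beta/(8D)$ and each coefficient of $u$ is at most $\varrho^2$.

Follow the intended moves from $z$, using only legal labels other than Quit. After $r$ steps the state is $s_r\mathbf e+\beta^r\eta_0X'$, where the controller can obtain any $X'\in\Sigma_0$. Put $X=(X',Mu)$, with $u$ the control used in Project. After $2r+2\le S$ steps, the state is

$$\tfrac12\beta^{r+1}\eta_1(\lambda_w\cdot X-\xi)\,\mathbf e. \tag{11}$$

Here $\xi\in\Sigma_w$ is chosen after the noise $w$ has been observed. Throughout, the distance to the current counter position is $O(n\varrho^2)\le\varrho/2$. Also, $|v_{t,j}|=O(\varrho^2)$.

*Step 3. Polynomial realization.* Let $\ell_0,\dots,\ell_S$ be the Lagrange basis polynomials for the nodes $s_0,\dots,s_S$. The numerator of $\ell_t$ has norm at most $(5/2)^S$. Its denominator has absolute value at least

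$$t!\,(S-t)!\,(8S)^{-S}\ge(16e)^{-S}.$$

Hence $\|\ell_t\|_*\le2^{7S}$. Put

$$b_t=\big(1-(1-\ell_t)^R\big)^R\ge0 .$$

By (9), $\|b_t\|_*\le\varrho^{-1/4}$. If $|y-s_{t'}|\le\varrho$, then $|\ell_t(y)-\mathbb I_{t=t'}|\le\varrho^{3/4}$. The polynomial $(1-(1-y)^R)^R$ is $O(y^R)$ near $0$ and $1+O((y-1)^R)$ near $1$. Therefore

$$|b_t(y)-\mathbb I_{t=t'}|\le\zeta\qquad\text{whenever }|y-s_{t'}|\le\varrho. \tag{12}$$

Define the actual map of Add $j$ by

$$F(x)=\beta x+\sum_tb_t(x_1)v_{t,j},$$

where the sum runs over the counters at which this label is legal. Each component of the sum has norm at most $\varrho$. Since $\varrho=o(1/S)$, the map is $1$-Lipschitz and sends $\mathbf X$ into itself. At a legal counter it differs from (10) by at most $\zeta$, by (12) and the identity $s_{t+1}=\beta s_t$.

The intended Add, Project and Exit moves are $1$-Lipschitz. By induction, every legal play stays within $S\zeta$ of the intended play until it reaches (11). In particular, it visits the intended counters.

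Give Test the cost $x_1^2$. Give every other label the cost

$$\varrho\sum_{t\text{ illegal for this label}}b_t(x_1),$$

and add $c_0:=4\varepsilon/(1-\alpha)$ to the cost of Quit. Then:

- at any counter, an illegal label costs at least $\varrho/2$;
- a legal Add, Project or Exit costs at most $\zeta$;
- $h^*(0)=0$ and $q^*(z,\text{Quit})=c_0$.

The model is $K_0$-polynomial, with $K_0$ depending only on $\Lambda$. It can be written down in time $n^{O(1)}$. The numbers $A$ and $W$ do not depend on $n$.

*Step 4. The value near the origin.* We claim that, at counter $S$,

$$c\,\varrho^2|x_1|^\tau\le h^*(x)\le\frac{|x_1|^{\tau/2}}{1-\sqrt\alpha}. \tag{13}$$

For the upper bound, always use Test. The cost at time $i$ is at most

$$\min\{1,\Lambda^i|x_1|\}^2\le(\Lambda^i|x_1|)^{\tau/2},$$

and $\alpha\Lambda^{\tau/2}\le\sqrt\alpha$.

If $\tau=2$, the lower bound holds because every action costs at least $x_1^2$. Suppose now that $\tau<2$ and $x_1\ne0$. Then $\Lambda>1$ and $\alpha=\Lambda^{-\tau}$. Let $j$ be the largest integer with $\Lambda^j|x_1|\le\varrho$.

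Under Test, the state remains at counter $S$ up to time $j$. We have $|\varphi(y)|\ge\Lambda|y|(1-\nu y^2)$, and the squares of these iterates sum to $O(\varrho^2)$. So the iterate at time $j$ has absolute value at least $\varrho/(2\Lambda)$. Any other label used by time $j$ is illegal. Every policy therefore pays at least

$$\alpha^j\frac{\varrho^2}{4\Lambda^2}\ge\frac{\varrho^2|x_1|^\tau}{4\Lambda^2}.$$

This proves (13).

*Step 5. The gap.* Suppose that the formula is satisfiable. By Lemma 7.2(a), the controller can make (11) vanish for every $w$. By (8), (13) and the choice of $R$,

$$h^*(z)\le S\zeta+c(S\zeta)^{\tau/2}\le\varepsilon .$$

Thus $\rho^*\le\varepsilon$. By (5), a policy that quits at $z$ has average cost at least $4\varepsilon$, so it is not $\varepsilon$-optimal.

Suppose instead that the formula is unsatisfiable. Consider any deterministic policy that does not begin with Quit. If it uses an illegal label at or before the projection step, it pays at least $\alpha^S\varrho/2$.

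Otherwise it determines a vector $X$. With probability at least $1/W$, the noise selects a test as in Lemma 7.2(b). On that event, either the policy uses an illegal label within $S$ steps, or it reaches counter $S$ with

$$|x_1|\ge\frac{\beta^{2r+2}\varrho^2}{32D^2MH^3}-S\zeta\ge\eta .$$

The last inequality holds because the first term is at least $c2^{-n/D-6\gamma n}$ and $S\zeta\le\eta$. In all cases, (9) and (13) give

$$q^*(z,a)\ge c\,\varrho^3\eta^\tau\ge2c_0\qquad\text{for every action other than Quit}.$$

Hence $\rho^*=4\varepsilon$. By (5), every $\varepsilon$-optimal policy quits at $z$.

Either task therefore decides satisfiability.

*Step 6. Conclusion.* Apply the assumed algorithm to each of the at most $2^{2\gamma n}$ models. Repeat each run $O(n)$ times and take the majority decision. By (8),

$$\sigma_k\le2\gamma+\chi(\tau/D+19\gamma).$$

Let $\gamma\to0$, and then let $k\to\infty$. □

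**Proof of Corollary 5.4.** The upper bound is Theorem 5.2. On a polynomial model, an oracle call can be simulated in time polynomial in $\log(1/\varepsilon)$ and the length of the description. Theorem 5.3 then gives the lower bound. □

**Proof of Theorem 6.1.** Repeat the proof of Theorem 5.3 with $\tau=2$, $\nu=0$ and $\beta=\min\{\Lambda,1/8\}$. Keep the same counter positions. A large constant $g$ still gives (9).

Use a separate label for each pair $(t,j)$. Declare it legal only at counter $t$, and give it exactly the affine map (10). All maps are now affine and $\Lambda$-Lipschitz, and they send $\mathbf X$ into itself. There are $O(n)=O(\log1/\varepsilon)$ labels, each legal at a single counter.

Keep the cost of Test. Give any other label that is legal at $t$ the cost $((x_1-s_t)/3)^R$, and add $c_0$ for Quit. This penalty is at most $\varrho^R\le\zeta$ at counter $t$. At every other counter it is at least $(48S)^{-R}\ge\varrho/2$. All the data have $\|\cdot\|_*\le4$. Steps 4–6 apply without change. □

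## REFERENCES

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Trans. Algorithms *18* (2022), Article 6.

[2] M. Akian, S. Gaubert, and A. Lakhoua: The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. SIAM J. Control Optim. *47* (2008), 817–848.

[3] S. Arya, G. D. da Fonseca, and D. M. Mount: Optimal approximate polytope membership. In: Proc. ACM-SIAM Symposium on Discrete Algorithms 2017, pp. 270–288.

[4] D. Belomestny: The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[5] E. M. Bronshteyn and L. D. Ivanov: The approximation of convex sets by polyhedra. Siberian Math. J. *16* (1975), 852–853.

[6] C.-S. Chow and J. N. Tsitsiklis: The complexity of dynamic programming. J. Complexity *5* (1989), 466–488.

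[7] C.-S. Chow and J. N. Tsitsiklis: An optimal one-way multigrid algorithm for discrete-time stochastic control. IEEE Trans. Automat. Control *36* (1991), 898–914.

[8] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory *10* (1974), 227–236.

[9] F. Dufour and T. Prieto-Rumeau: Approximation of Markov decision processes with general state space. J. Math. Anal. Appl. *388* (2012), 1254–1267.

[10] W. H. Fleming and W. M. McEneaney: A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. SIAM J. Control Optim. *38* (2000), 683–710.

[11] S. Gaubert, W. M. McEneaney, and Z. Qu: Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In: Proc. 50th IEEE Conference on Decision and Control 2011, pp. 1054–1061.

[12] G. J. Gordon: Stable function approximation in dynamic programming. In: Proc. Twelfth International Conference on Machine Learning 1995, pp. 261–268.

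[13] O. Hernández-Lerma: Adaptive Markov Control Processes. Springer-Verlag, New York 1989.

[14] R. Impagliazzo and R. Paturi: On the complexity of $k$-SAT. J. Comput. System Sci. *62* (2001), 367–375.

[15] R. Impagliazzo, R. Paturi, and F. Zane: Which problems have strongly exponential complexity? J. Comput. System Sci. *63* (2001), 512–530.

[16] K. L. Judd: Projection methods for solving aggregate growth models. J. Econom. Theory *58* (1992), 410–452.

[17] K. L. Judd: Numerical Methods in Economics. MIT Press, Cambridge MA 1998.

[18] J.-M. Lasry and P.-L. Lions: A remark on regularization in Hilbert spaces. Israel J. Math. *55* (1986), 257–266.

[19] D. Maran, A. M. Metelli, M. Papini, and M. Restelli: Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363, 2024.

[20] N. Saldi, S. Yüksel, and T. Linder: On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. Math. Oper. Res. *42* (2017), 945–978.

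[21] M. S. Santos and J. Vigo-Aguiar: Analysis of a numerical dynamic programming algorithm applied to economic models. Econometrica *66* (1998), 409–426.

[22] Ó. Vega-Amaya and J. López-Borbón: A perturbation approach to approximate value iteration for average cost Markov decision processes with Borel spaces and bounded costs. Kybernetika *55* (2019), 81–113.
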